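\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\begin{center}
{\large A Short Proof of the Asymptotic Representation Theorem\\ for Weak GMM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{Abstract}

{\small
Andrews and Mikusheva (2022) show that risk in a Gaussian process experiment bounds from below the asymptotic risk of decision rules in weakly identified GMM. Their theorem concerns i.i.d.\ data along paths differentiable in quadratic mean, moments with continuous covariance on a compact identified set, nonnegative continuous losses, and rules with limit distributions on a complete separable set. This note gives a short proof under the same assumptions. The key step is the first-order condition at a point of equality in the arithmetic-geometric mean inequality. The proof uses no expansion of the log-likelihood, no contiguity, no Cameron--Martin or reproducing kernel theory, and no earlier asymptotic representation theorem.
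}


\section{Introduction}

When moment conditions carry little information about a parameter, the usual efficiency theory for GMM does not say which estimator or test to use. Andrews and Mikusheva (2022, henceforth AM) develop a replacement. It rests on their Theorem 1, which shows that a researcher who observes only the Gaussian limit of the sample moments can match the asymptotic risk of any convergent sequence of rules, once the part of the score orthogonal to the moments is held fixed.\footnote{Numbering refers to the July 2021 draft, arXiv:2007.04050. AM go on to study priors, tests, and quasi-Bayes procedures. We do not revisit those results.}

AM deduce this theorem from the representation theorem of van der Vaart (1991), whose application requires local asymptotic normality. That yields a Gaussian sequence experiment, which they connect to the moment process through a reproducing kernel Hilbert space (RKHS) isometry and a series expansion.

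This note proves the theorem directly. We keep the assumptions of AM: i.i.d.\ sampling, differentiability in quadratic mean, continuous covariance on a compact identified set, nonnegative continuous loss, and limit distributions on a complete separable set. The idea is that the Hellinger affinity between the distributions of the full sample under two scores is easy to compute, and puts a floor under the exponential loss of every statistic used to tell them apart. When the scores differ in a direction spanned by the moments, an affine function of the moments attains this floor in the limit. The first-order condition at that minimum says that the moments are sufficient.

Apart from elementary probability, the proof needs only two general facts: Prohorov's theorem, and the possibility of drawing from a conditional distribution with a uniform random variable.

Section \ref{sec: limit} describes the model and states the theorem. Section \ref{sec: affinity} states the two lemmas behind the proof and discusses earlier work. Appendix A contains complete proofs.

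\section{The Limit Experiment}\label{sec: limit}

\subsection{Setting}

The data $X_1,\dots,X_n$ are i.i.d., and $\phi(X,\theta)\in\mathbb{R}^k$ is a known moment function. Fix a distribution $P_0$ and let $\Theta_0=\{\theta:\E_{P_0}[\phi(X,\theta)]=0\}$. As in AM, $\Theta_0$ is compact, though possibly infinite-dimensional, and
$$\Sigma(\theta,\tilde\theta)=\E_{P_0}[\phi(X,\theta)\phi(X,\tilde\theta)']$$
is finite and continuous on $\Theta_0\times\Theta_0$. The sample moments are $g_n(\theta)=n^{-1/2}\sum_{i=1}^n\phi(X_i,\theta)$.

The score space $T(P_0)$ consists of the mean-zero functions in $L_2(P_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Each $f\in T(P_0)$ indexes a sequence of distributions $P_{n,f}$ that is differentiable in quadratic mean,
\begin{equation}\label{eq: dqm}
\int\left[\sqrt n\left(dP_{n,f}^{1/2}-dP_0^{1/2}\right)-\frac12 f\,dP_0^{1/2}\right]^2\to0 ,
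\end{equation}
and a mean function $m(\cdot)=\E_{P_0}[f(X)\phi(X,\cdot)]$ on $\Theta_0$. We do not assume that $P_{n,f}$ is absolutely continuous with respect to $P_0$.

Let $\mathcal{H}^*\subseteq T(P_0)$ be the closed linear span of the coordinates of $\phi(\cdot,\theta)$, $\theta\in\Theta_0$. Its orthogonal complement $\mathcal{H}^\perp$ is the set of scores with $m\equiv0$. Every score splits uniquely as $f=f^*+f^\perp$ with $f^*\in\mathcal{H}^*$ and $f^\perp\in\mathcal{H}^\perp$. Write $\mathcal{H}^*_{\theta^*}$ for the set of $f^*\in\mathcal{H}^*$ whose mean function vanishes at $\theta^*$.

\begin{definition}
In the experiment $\mathcal{E}_n^*$ one observes $n$ independent draws from $P_{n,f}$. In the experiment $\mathcal{E}^*_{GP}$ one observes a Gaussian process $g\sim\mathcal{GP}(m,\Sigma)$ on $\Theta_0$, where $\Sigma$ is known and $m$ is the mean function of a score. In both, the structural parameter $\theta^*\in\Theta_0$ satisfies $m(\theta^*)=0$.
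\end{definition}

A randomized statistic in $\mathcal{E}^*_{GP}$ is a measurable function of $g$ and an independent $U\sim U[0,1]$. Expectations in this experiment are denoted $\E_m$.

\subsection{Representation Theorem}

\begin{theorem}[AM, Theorem 1]\label{thm: main}
Let $S_n=S_n(X_1,\dots,X_n)$ take values in a metric space $\mathcal{A}$. Suppose that $S_n\Rightarrow S_f$ under $P_{n,f}$ for each $f\in T(P_0)$, and that one complete separable set $\mathbb{S}_0\subseteq\mathcal{A}$ contains each $S_f$ with probability one. Then for every $f^\perp\in\mathcal{H}^\perp$ there is a randomized statistic $S$ in $\mathcal{E}^*_{GP}$ with the following properties, where $f=f^*+f^\perp$ and $m$ is the mean function of $f$.
\begin{itemize}
\item[(a)] For all $f^*\in\mathcal{H}^*$, the distribution of $S$ under $m$ is that of $S_f$.
\item[(b)] For every loss $L(a,\theta)\ge0$ that is continuous in $a$,
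$$\liminf_{n\to\infty}\E_{P_{n,f}}[L(S_n,\theta^*)]\ge\E_m[L(S,\theta^*)]\quad\text{for all }\theta^*\in\Theta_0,\ f^*\in\mathcal{H}^*_{\theta^*}.$$
\end{itemize}
\end{theorem}

Part (b) is the statement in AM, and part (a) is implicit in their proof. The substance of the result is that a single rule $S$ serves for all $f^*$.

\section{Sufficiency from the Hellinger Affinity}\label{sec: affinity}

The natural candidate for $S$ is a draw from the limiting conditional distribution of $S_n$ given the moments, computed under $f^\perp$. We need to show that this conditional distribution is the same under $f^*+f^\perp$. We do so in two steps.

\subsection{Two Limits}

For probability measures $Q$ and $R$, let $\rho(Q,R)=\int\sqrt{dQ\,dR}$ be their Hellinger affinity. Write $P^n$ for the $n$-fold product of $P$, and set $W_n(u)=n^{-1/2}\sum_{i=1}^n u(X_i)$.

\begin{lemma}\label{lem: limits}
Under (\ref{eq: dqm}), for all $f,\tilde f,u\in T(P_0)$:
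\begin{itemize}
\item[(a)] $\rho(P_{n,f}^n,P_{n,\tilde f}^n)\to\exp(-\|f-\tilde f\|^2/8)$;
\item[(b)] $W_n(u)\Rightarrow N(\langle u,f\rangle,\|u\|^2)$ under $P_{n,f}$.
\end{itemize}
\end{lemma}

Both conclusions are classical, and (b) is usually obtained from Le Cam's third lemma. We prove them directly. Affinities and characteristic functions multiply across independent observations, so each part reduces to a calculation for a single observation.

\subsection{A First-Order Condition}

The next lemma converts these limits into a change of measure that remains valid after any other convergent statistic is appended.

\begin{lemma}\label{lem: foc}
For each $n$, let $Q_n$ and $R_n$ be probability measures on a common sample space. Let $V_n$ be statistics with values in a metric space, and let $Z_n$ be real statistics. Suppose $(V_n,Z_n)$ has limit distribution $Q$ under $Q_n$ and $R$ under $R_n$, and write $Z$ for the last coordinate. Assume that for some $\sigma\ge0$:
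\begin{itemize}
\item[(i)] $\rho(Q_n,R_n)\to e^{-\sigma^2/8}$;
\item[(ii)] $Z\sim N(-\sigma^2/2,\sigma^2)$ under $Q$, and $Z\sim N(\sigma^2/2,\sigma^2)$ under $R$.
\end{itemize}
Then $dR=e^{Z}dQ$.
\end{lemma}

To see the idea, consider the exponential loss $\E_Q[e^{\psi}]+\E_R[e^{-\psi}]$ of a function $\psi$. Condition (i) bounds this loss below by $2e^{-\sigma^2/8}$, and condition (ii) says that $\psi=Z/2$ attains the bound. The first-order condition is $e^{Z/2}dQ=e^{-Z/2}dR$.

For Theorem \ref{thm: main} we compare $f^\perp$ with $f^*+f^\perp$ and take $Z_n=W_n(f^*)-\frac12\|f^*\|^2$. The two parts of Lemma \ref{lem: limits} are then exactly conditions (i) and (ii). Since $f^*$ lies in the closed span of the moment functions, the density $e^Z$ depends only on the limiting moments. Reweighting by it therefore leaves conditional distributions given the moments unchanged.

\paragraph{Special Case: Finite $\Theta_0$} Stack the values of $\phi$, $g_n$, and $m$ over $\Theta_0$ into vectors, and suppose the matrix $\Sigma$ is invertible. Then $f^*=m'\Sigma^{-1}\phi$ and $Z_n=m'\Sigma^{-1}g_n-\frac12m'\Sigma^{-1}m$. By Lemma \ref{lem: limits}(a), the affinity for the full sample converges to $\exp(-m'\Sigma^{-1}m/8)$. This is also the affinity between $N(0,\Sigma)$ and $N(m,\Sigma)$, the two limit distributions of $g_n$. In the limit the moments thus separate the two hypotheses as well as the full sample does, and $S_n$ has nothing to add. $\Box$

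\paragraph{Special Case: Gaussian Sequences} Compactness of $\Theta_0$ and continuity of $\Sigma$ serve in the proof only to find countably many moment functions whose span is dense in $\mathcal{H}^*$. If $T(P_0)$ is separable, the proof therefore applies with an orthonormal basis $\{\varphi_j\}$ of $T(P_0)$ in the role of the moments. In that case $\mathcal{H}^\perp=\{0\}$, and $g$ is a sequence of independent $N(\langle f,\varphi_j\rangle,1)$ variables. Theorem \ref{thm: main}(a) then becomes the form of van der Vaart's theorem that AM take as an input (their Lemma 3). $\Box$

\subsection{Relation to Earlier Work}

The most direct earlier argument we know for a result of this kind is the proof of Theorem 7.10 in van der Vaart (1998), which treats finite-dimensional models and belongs to the theory of Le Cam (1986). Hirano and Porter (2023) extend that argument to sequential problems, and Wei et al. (2026) formalize the textbook theorem. We borrow its outer frame, which passes to a jointly convergent subsequence and draws from a conditional distribution. Holding $f^\perp$ fixed follows AM, who relate this device to Hirano and Porter (2009).

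The simplification is in the change of measure, which the textbook argument obtains in three stages. First, it expands the log-likelihood ratio, which requires a law of large numbers for the quadratic term and control of the largest summand in the remainder. Second, it establishes contiguity and applies Le Cam's third lemma. Third, it matches the resulting density to the likelihood ratio of the Gaussian experiment, which for a process is given by the Cameron--Martin formula. Lemmas \ref{lem: limits} and \ref{lem: foc} replace all three stages, and no finite-sample likelihood ratio is ever formed. Relative to AM we also drop the sequence experiment, the RKHS isometry, the series expansion of $g$, and the simulation of coordinates orthogonal to the moments.

The ideas in Lemma \ref{lem: foc} have antecedents. That a statistic is sufficient when it preserves a suitable divergence goes back to Kullback and Leibler (1951); see Liese (2012) for general divergences. That exponential loss is minimized at half the log odds is Lemma 1 of Friedman, Hastie, and Tibshirani (2000), and Nguyen, Wainwright, and Jordan (2009) discuss the link between this loss and Hellinger distance. Pollard (1997) stresses the usefulness of the unit norm of root densities, which gives Lemma \ref{lem: limits}(a).

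Closest in spirit is the second moment method of Janson (1995), in the Gaussian form of Banerjee and Ma (2018, Proposition 1). That method identifies a limiting likelihood ratio by showing that given statistics account for all of its second moment. It assumes absolute continuity and a bounded second moment, neither of which follows from (\ref{eq: dqm}).\footnote{For any probability measure $M$, the sequence $(1-n^{-2})P_0+n^{-2}M$ satisfies (\ref{eq: dqm}) with $f=0$.} Lemma \ref{lem: foc} is a Hellinger counterpart that needs neither assumption.

\section{References}

\noindent Andrews, I. and A. Mikusheva (2022), ``Optimal Decision Rules for Weak GMM,'' \emph{Econometrica}, 90(2), 715-748

\noindent Banerjee, D. and Z. Ma (2018), ``Asymptotic Normality and Analysis of Variance of Log-Likelihood Ratios in Spiked Random Matrix Models,'' arXiv:1804.00567

\noindent Friedman, J., T. Hastie, and R. Tibshirani (2000), ``Additive Logistic Regression: A Statistical View of Boosting,'' \emph{Annals of Statistics}, 28(2), 337-407

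\noindent Hirano, K. and J. Porter (2009), ``Asymptotics for Statistical Treatment Rules,'' \emph{Econometrica}, 77(5), 1683-1701

\noindent Hirano, K. and J. Porter (2023), ``Asymptotic Representations for Sequential Decisions, Adaptive Experiments, and Batched Bandits,'' arXiv:2302.03117

\noindent Janson, S. (1995), ``Random Regular Graphs: Asymptotic Distributions and Contiguity,'' \emph{Combinatorics, Probability and Computing}, 4(4), 369-405

\noindent Kallenberg, O. (2002), \emph{Foundations of Modern Probability}, 2nd edition, Springer

\noindent Kullback, S. and R.A. Leibler (1951), ``On Information and Sufficiency,'' \emph{Annals of Mathematical Statistics}, 22(1), 79-86

\noindent Le Cam, L. (1986), \emph{Asymptotic Methods in Statistical Decision Theory}, Springer

\noindent Liese, F. (2012), ``$\phi$-Divergences, Sufficiency, Bayes Sufficiency, and Deficiency,'' \emph{Kybernetika}, 48(4), 690-713

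\noindent Nguyen, X., M.J. Wainwright, and M.I. Jordan (2009), ``On Surrogate Loss Functions and $f$-Divergences,'' \emph{Annals of Statistics}, 37(2), 876-904

\noindent Pollard, D. (1997), ``Another Look at Differentiability in Quadratic Mean,'' in \emph{Festschrift for Lucien Le Cam}, Springer, 305-314

\noindent Van der Vaart, A.W. (1991), ``An Asymptotic Representation Theorem,'' \emph{International Statistical Review}, 59(1), 97-121

\noindent Van der Vaart, A.W. (1998), \emph{Asymptotic Statistics}, Cambridge University Press

\noindent Van der Vaart, A.W. and J.A. Wellner (1996), \emph{Weak Convergence and Empirical Processes}, Springer

\noindent Wei, T., Z. Zheng, E.X. Fang, and J. Lu (2026), ``Hypothesis-Disciplined Multi-Agent Automated Formalization of Asymptotic Statistical Theory,'' arXiv:2606.20642

\subsection*{Appendix A: Proofs}

We use the two general facts from the introduction in the following form.
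\begin{itemize}
\item[(F1)] \emph{Prohorov's theorem.} If each of finitely many sequences of statistics with values in metric spaces converges in distribution to a limit concentrated on a complete separable set, then every subsequence has a further subsequence along which they converge jointly (van der Vaart and Wellner, 1996, Theorem 1.3.9, with Lemmas 1.3.8, 1.4.3, and 1.4.4).
\item[(F2)] \emph{Randomization.} If $Y$ and $G$ are jointly distributed random elements of complete separable metric spaces, there is a measurable function $s$ such that $(s(G,U),G)$ has the distribution of $(Y,G)$ whenever $U\sim U[0,1]$ is independent of $G$ (Kallenberg, 2002, Theorem 6.10).
\end{itemize}

\paragraph{Proof of Lemma \ref{lem: limits}}
Let $\nu$ be a probability measure dominating $P_0$ and the countably many measures $P_{n,f}$ and $P_{n,\tilde f}$. Write the square roots of their densities as $q$, $q+d_n/\sqrt n$, and $q+\tilde d_n/\sqrt n$, respectively. Condition (\ref{eq: dqm}) says that $d_n\to d=fq/2$ and $\tilde d_n\to\tilde fq/2$ in $L_2(\nu)$.

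For (a), root densities are unit vectors in $L_2(\nu)$ and affinities multiply over products, so
$$\rho(P_{n,f}^n,P_{n,\tilde f}^n)=\left(1-\frac1{2n}\int(d_n-\tilde d_n)^2d\nu\right)^n\to e^{-\|f-\tilde f\|^2/8}.$$

For (b), let $v_n=e^{\mathrm{i}u/\sqrt n}-1$. Expanding $(q+d_n/\sqrt n)^2$ and using $\E_{P_0}[u]=0$,
$$n\E_{P_{n,f}}[v_n]=\E_{P_0}\left[nv_n-\mathrm{i}\sqrt n\,u\right]+2\int(\sqrt n\,v_nq)\,d_n\,d\nu+\int v_nd_n^2\,d\nu .$$
We apply dominated convergence to each term. The first tends to $-\|u\|^2/2$, since $|nv_n-\mathrm{i}\sqrt n\,u|\le u^2/2$. The second tends to $\mathrm{i}\langle u,f\rangle$, since $|\sqrt n\,v_n|\le|u|$ gives $\sqrt n\,v_nq\to\mathrm{i}uq$ in $L_2(\nu)$. The third is at most $2\int|d_n^2-d^2|\,d\nu+\int|v_n|d^2\,d\nu\to0$ in modulus, since $|v_n|\le2$ and $v_n\to0$ pointwise. Hence
$$\E_{P_{n,f}}\left[e^{\mathrm{i}W_n(u)}\right]=\left(1+\E_{P_{n,f}}[v_n]\right)^n\to\exp\left(\mathrm{i}\langle u,f\rangle-\tfrac12\|u\|^2\right).$$
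Replacing $u$ by $tu$, $t\in\mathbb{R}$, gives convergence of the characteristic function. $\Box$

\paragraph{Proof of Lemma \ref{lem: foc}}
Let $J(\psi)=\E_Q[e^\psi]+\E_R[e^{-\psi}]$. For bounded continuous $\psi$, set $\psi_n=\psi(V_n,Z_n)$. The arithmetic-geometric mean inequality, applied to densities with respect to $Q_n+R_n$, gives
\begin{equation}\label{eq: amgm}
\int\left(e^{\psi_n}dQ_n+e^{-\psi_n}dR_n\right)\ge2\rho(Q_n,R_n).
\end{equation}
Letting $n\to\infty$ and using (i), we obtain $J(\psi)\ge2e^{-\sigma^2/8}$.

Now fix a bounded continuous $b$. The bound extends to $\psi=Z/2+tb$ for every $t\in\mathbb{R}$: truncate $\psi$ at $\pm c$ and let $c\to\infty$, noting that $e^{|Z|/2}$ is integrable under $Q$ and $R$ by (ii). Also by (ii),
$$J(Z/2)=2e^{-\sigma^2/4+\sigma^2/8}=2e^{-\sigma^2/8}.$$
Thus $t\mapsto J(Z/2+tb)$ is minimized at $t=0$. Since $b$ is bounded we may differentiate under the expectations, which gives
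$$\E_Q\left[b\,e^{Z/2}\right]=\E_R\left[b\,e^{-Z/2}\right].$$
Bounded continuous functions determine finite Borel measures on a metric space, so $e^{Z/2}dQ=e^{-Z/2}dR$. Multiplying by $e^{Z/2}$ completes the proof. $\Box$

\paragraph{Proof of Theorem \ref{thm: main}}
\emph{Construction of $S$.} Continuity of $\Sigma$ makes $\theta\mapsto\phi(\cdot,\theta)$ a continuous map from $\Theta_0$ to $L_2(P_0)^k$. Its image is compact, hence separable. We can therefore choose $\theta_1,\theta_2,\ldots\in\Theta_0$, with repetitions allowed, such that the finite sums
\begin{equation}\label{eq: sums}
u=\sum_j a_j'\phi(\cdot,\theta_j),\qquad a_j\in\mathbb{R}^k,
\end{equation}
are dense in $\mathcal{H}^*$. For such a sum, $W_n(u)=\sum_ja_j'g_n(\theta_j)$, $\langle u,f\rangle=\sum_ja_j'm(\theta_j)$, and $\|u\|^2=\sum_{j,l}a_j'\Sigma(\theta_j,\theta_l)a_l$. Weak convergence in the product space $(\mathbb{R}^k)^{\mathbb{N}}$ is convergence of finite-dimensional distributions. So Lemma \ref{lem: limits}(b) and the Cram\'er--Wold device show that under any $P_{n,f}$,
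\begin{equation}\label{eq: moments}
G_n:=(g_n(\theta_j))_{j\ge1}\Rightarrow(g(\theta_j))_{j\ge1},\qquad g\sim\mathcal{GP}(m,\Sigma).
\end{equation}

Fix $f^\perp$. By (F1), there is a subsequence along which $(S_n,G_n)\Rightarrow(Y,G)$ under $P_{n,f^\perp}$, with $Y\in\mathbb{S}_0$. Take $s$ from (F2) for this pair and define
$$S=s\left((g(\theta_j))_{j\ge1},U\right).$$
This rule does not depend on $f^*$, $\theta^*$, or $L$.

\emph{Change of measure.} Take any $f^*\in\mathcal{H}^*$, and set $f=f^*+f^\perp$, $\sigma=\|f^*\|$, and $Z_n=W_n(f^*)-\sigma^2/2$. Each of $S_n$, $G_n$, and $Z_n$ converges in distribution under both $P_{n,f^\perp}$ and $P_{n,f}$. Applying (F1) twice, we pass to a further subsequence along which $(S_n,G_n,Z_n)$ has a limit distribution $Q$ under $P_{n,f^\perp}$ and $R$ under $P_{n,f}$. Denote the coordinates by $(Y,G,Z)$. Under $Q$, the pair $(Y,G)$ has the distribution used to define $s$.

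Since $\|f-f^\perp\|=\sigma$, $\langle f^*,f^\perp\rangle=0$, and $\langle f^*,f\rangle=\sigma^2$, Lemma \ref{lem: limits} verifies both conditions of Lemma \ref{lem: foc} with $V_n=(S_n,G_n)$. Hence $dR=e^ZdQ$.

For $u$ as in (\ref{eq: sums}) we have $Z_n+\sigma^2/2-\sum_ja_j'g_n(\theta_j)=W_n(f^*-u)$, and $f^*-u$ is orthogonal to $f^\perp$. By Lemma \ref{lem: limits}(b), writing $G^{(j)}$ for the $j$-th block of $G$,
$$Z+\sigma^2/2-\sum_ja_j'G^{(j)}\sim N\left(0,\|f^*-u\|^2\right)\quad\text{under }Q.$$
Letting $u\to f^*$ shows that $Z$ is an $L_2(Q)$ limit of affine functions of $G$. Thus $e^Z=r(G)$ holds $Q$-almost surely for some measurable $r$, and $dR=r(G)\,dQ$.

\emph{Conclusion.} Adjoin an independent $U\sim U[0,1]$ under both $Q$ and $R$. For every bounded Borel function $b$ on $\mathcal{A}$,
$$\E_R[b(Y)]=\E_Q[r(G)b(Y)]=\E_Q[r(G)b(s(G,U))]=\E_R[b(s(G,U))],$$
where the middle equality is the defining property of $s$. Under $R$, the coordinate $Y$ is distributed as $S_f$ by assumption, while $s(G,U)$ is distributed as $S$ under $m$ by (\ref{eq: moments}). This proves (a).

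For (b), take $c<\infty$. Since $S_n\Rightarrow S_f$ along the full sequence, part (a) gives
\begin{align*}
\liminf_{n\to\infty}\E_{P_{n,f}}[L(S_n,\theta^*)]&\ge\lim_{n\to\infty}\E_{P_{n,f}}[\min\{L(S_n,\theta^*),c\}]\\
&=\E_m[\min\{L(S,\theta^*),c\}].
\end{align*}
Monotone convergence as $c\to\infty$ finishes the proof.\footnote{The proof also covers non-measurable $S_n$, with weak convergence and risk defined through outer expectations as in van der Vaart and Wellner (1996). Fact (F1) holds in that generality. So does (\ref{eq: amgm}), because any measurable majorants of $e^{\psi_n}$ and $e^{-\psi_n}$ have product at least one.} $\Box$

\end{document}
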